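# An Exact Threshold Solution of the Per-Sensor Status Updating Problem under Partial Battery Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an energy harvesting (EH) IoT network in which an edge node learns a sensor's battery level only by commanding that sensor. Relaxing the transmission budget leaves one partially observable Markov decision process (POMDP) per sensor, with a price on commands. We solve this POMDP exactly for error-free links, i.i.d. requests and harvests, any battery size, any nonnegative price, and any positive, nondecreasing, concave, capped age penalty. This includes the on-demand age of information (AoI). The optimal cost is the root of one scalar equation. The optimal policy commands only on request, and it has thresholds in both the age and the time since the last command. Such structure had previously been observed only in simulations. We also prove Whittle indexability for unit batteries, and for every battery size when the penalty is constant or energy is sufficiently scarce. Finally, we give a concave penalty for which indexability fails with two battery units.

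## I. Introduction

An edge node that serves users on behalf of EH sensors must decide when a request justifies a new measurement. It usually does not know the battery levels. A command may therefore find an empty battery, but even a failed command gives information that affects later decisions.

With known battery levels, threshold policies are optimal both for Poisson harvesting [1], [2] and for on-demand AoI [3]. Hatami, Leinonen and Codreanu [4]–[6] introduced the model in which levels are reported only inside status updates. Their relax-then-truncate method [5] puts a price on commands and solves one POMDP per sensor, using value iteration on a truncated belief space under a unichain assumption. A threshold structure appears in the experiments of [6]. Wu et al. [7] develop low-complexity approximate policies for a related model. To our knowledge, the threshold structure has not been proved and no exact solution is known. Such structure is not automatic, since even two-state inspection problems can have non-monotone optimal policies [8].

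A related question is whether the sensors are indexable in the sense of Whittle [9]. Indexability is known for two-state hidden channels [10] and for throughput scheduling of unit-battery sensors [11].

Our contributions are as follows.

1. Theorem 1 solves the priced POMDP and proves its threshold structure for all concave capped penalties. It needs neither belief truncation nor a unichain assumption. Price zero gives the single-sensor problem of [4], [6].
2. Theorem 2 gives conditions for indexability, including conditions valid for every battery size.
3. Proposition 1 shows that a higher price can make the edge node command in a state where it previously waited.

We do not settle indexability for the plain capped AoI at all parameters. Our results concern the per-sensor problems, and we make no claim about the truncation step of [5].

The proof uses three classical ideas: recursion for skip-free decision processes [12], monotone optimal stopping [13], and inspection schedules with decreasing intervals [14]. The main new steps are a reduction of the possibly empty battery to a discounted replacement problem, and a pair of couplings that makes this problem monotone in its data.

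## II. System Model and Problem Formulation

### A. Network Model

An edge node serves $K$ sensors over error-free links and can command at most $N$ of them per slot. We describe one sensor and omit its index.

A request $r(t)\in\{0,1\}$ arrives at the start of slot $t$ with probability $p\in(0,1]$. Write $\bar p=1-p$. The edge node then chooses a command $a(t)\in\{0,1\}$. With battery level $b(t)$ and capacity $B$,

$$d(t)=a(t)\mathbf 1_{\{b(t)\ge1\}},\qquad b(t+1)=\min\{b(t)-d(t)+e(t),B\},$$

where $d(t)=1$ denotes an update.

Requests and harvests are independent i.i.d. sequences. The harvest $e$ has any distribution on $\{0,\dots,B\}$ with $\lambda=\Pr(e>0)\in(0,1)$. The Bernoulli case is the model of [5]. Let $q=1-\lambda$ and $\bar e=\mathbb E e$, and let $X_m$ be a sum of $m$ harvests.

### B. On-demand Age Penalty

Let $\Delta\ge1$ be the number of slots since the last update. At price $\mu\ge0$, a slot costs

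$$r\,c(\Delta)(1-d)+\mu a.$$

The penalty $c$ is positive, nondecreasing and concave on $\{1,2,\dots\}$, and it equals $\bar c$ for $\Delta\ge L$. For $\Delta^{\max}\ge2$, the on-demand AoI of [5] is the case

$$c(\Delta)=\min\{\Delta,L\},\qquad L=\Delta^{\max}-1,$$

plus the policy-independent term $r$.

Define

$$R=\bar c+p\sum_{\Delta<L}(\bar c-c(\Delta)).$$

Compared with paying $r\bar c$, a slot saves $r(\bar c-c(\Delta))+rc(\Delta)d$. Hence each update saves at most $R$ in expectation. If $\mu\ge R$, never commanding is optimal and costs $p\bar c$. We assume $\mu<R$ from now on.

### C. Problem Formulation

Every command reveals $b(t)$, because an update reports it and a failure shows that it is zero. A belief-state is therefore $z=(i,m,\Delta,r)$. Here $i\in\{0,\dots,B-1\}$ is the energy left by the last command, and $m\ge1$ is the time since that command. The battery level is distributed as $b=\min\{i+X_m,B\}$. Ages above $L$ can be identified with $L$.

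We seek the minimum long-run average cost $g(\mu)$. For the on-demand AoI, this determines the dual function of the relaxed network problem in [5], namely $K^{-1}\sum_k(p_k+g_k(\mu))-\mu N/K$.

With a bar denoting the average over $r$, the optimality equation is

$$
\begin{aligned}
g+V(z)=\min\Big\{&rc(\Delta)+\bar V(i,m+1,\Delta+1),\\
&\mu+\mathbb E[\bar V(b-1,1,1);\,b\ge1]\\
&\quad+\Pr(b=0)\big(rc(\Delta)+\bar V(0,1,\Delta+1)\big)\Big\}.
\end{aligned}\tag{1}
$$

If (1) has a bounded solution, then $g=g(\mu)$ and any minimizing policy is optimal among all history-dependent policies [15, Ch. V]. We break ties in favor of commanding.

## III. Exact Solution and Threshold Structure

### A. The Value of Stored Energy

*Timer $m$* waits for $m-1$ slots after a command and then commands at the next request. Its duration is $m+G$, where $\Pr(G=s)=p\bar p^{\,s}$ for $s\ge0$. Put

$$T(m)=m-1+\frac1p,\qquad C(m)=p\sum_{\Delta<m}c(\Delta),\qquad \hat X_m=X_{m+G}.$$

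For a trial value $g<p\bar c$, set $D_i=0$ for $i\ge B$. For $i=B-1,\dots,1$, define

$$D_i=\max_{m\ge1}\frac{gT(m)-C(m)-\mu+\sum_{n\ge1}\Pr(\hat X_m>n)D_{i+n}}{\Pr(\hat X_m=0)}.\tag{2}$$

The maximum is attained, because for $m\ge L$,

$$gT(m)-C(m)-\mu=R-\mu-(p\bar c-g)T(m).\tag{3}$$

By induction, each $D_i$ is convex and nondecreasing in $g$. Define

$$h_i=-\sum_{n=1}^iD_n,\qquad \theta_b=g+\sum_{n\ge0}\Pr(e>n)D_{b+n}\quad(b\ge1).\tag{4}$$

Let $g_0=\min_m(C(m)+\mu)/T(m)$. By (3), $g_0<p\bar c$. At $g=g_0$, all $D_i$ vanish. For $g\ge g_0$ they are nonnegative. Since the right side of (2) is the same nondecreasing function of $(D_{i+1},D_{i+2},\dots)$ for every $i$, induction gives $D_i\ge D_{i+1}$. Thus

$$\theta_1\ge\theta_2\ge\dots\ge\theta_B=\theta_{B+1}=\dots=g\qquad(g\ge g_0).\tag{5}$$

The *cycle problem* starts from $z$ and ends with the next update. It charges the slot cost minus $g$ in each slot, and a terminal cost $h_{i'}$ if the update leaves $i'$ units. A policy is *admissible* if the expected duration is finite. Let $V(z)$ be the infimum over admissible policies, and put

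$$F(g)=\bar V(0,1,1).$$

The function $V$ is bounded. Commanding in every slot gives an upper bound, and Wald's identity with $p\bar c>g$ gives a lower bound. By dynamic programming, $V$ satisfies (1) with $h_{b-1}$ in place of $\bar V(b-1,1,1)$. It therefore solves (1) once $\bar V(i,1,1)=h_i$ for every $i$.

**Lemma 1.** *Up to a term that does not depend on the admissible policy, the expected cycle cost equals*

$$\mathbb E\Big[\mu\cdot\#\{\text{failed commands}\}+\sum_{t:\ a(t)=0,\ b(t)\ge1}\big(r(t)c(\Delta(t))-\theta_{b(t)}\big)\Big].$$

*Proof.* Let $S(b,\Delta,r)$ be the cycle cost of an edge node that sees the battery and commands as soon as $b\ge1$. This function is bounded, and $S=\mu-g+h_{b-1}$ for $b\ge1$.

Consider the slot cost minus $g$, plus the expected next value of $S$ (or the terminal cost), minus the current $S$.

- If $b=0$, this quantity is $0$ for waiting and $\mu$ for commanding.
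- If $b\ge1$, it is $0$ for commanding. For waiting it is $rc(\Delta)-g+\mathbb Eh_{b-1+e}-h_{b-1}=rc(\Delta)-\theta_b$.

Summing over the cycle and applying optional stopping proves the claim. ∎

### B. A Battery Known to Be Non-empty

**Lemma 2.** *Let $g_0\le g<p\bar c$ and $i\ge1$. In the cycle problem, it is optimal to command exactly when*

$$r=1\quad\text{and}\quad p\,c(\Delta)\ge\mathbb E\,\theta_{i+\hat X_m}.\tag{6}$$

*If $g>0$, waiting is strictly better in all other states. Moreover, $\bar V(i,1,1)=h_i$.*

*Proof.* Put $\Theta_m=\mathbb E\theta_{i+X_m}$ and

$$\tilde\Theta_m=\sum_{s\ge0}\bar p^{\,s}\Theta_{m+s}=\frac1p\,\mathbb E\theta_{i+\hat X_m}.$$

By Lemma 1, commanding costs zero and waiting costs $rc(\Delta)-\Theta_m$ per slot. By (5), $\tilde\Theta_m$ decreases to $g/p<\bar c$. So, while waiting, the state enters the set $\{c(\Delta)\ge\tilde\Theta_m\}$ in bounded time and stays there.

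If we wait now and command at the next request, the cost is $rc(\Delta)-\tilde\Theta_m$. Inside the set, this is nonnegative for $r=1$ and at most $-g/p$ for $r=0$. Hence rule (6) solves the stopping equation there, with a bounded value function, and is optimal. Outside the set, the same plan has negative cost, so waiting is strictly better.

From $(i,1,1)$, rule (6) is a timer. Since

$$\mathbb Eh_{i+\hat X_m-1}=h_i+\Pr(\hat X_m=0)D_i-\sum_{n\ge1}\Pr(\hat X_m>n)D_{i+n},$$

definition (2) says exactly that the best timer has cycle cost $h_i$. ∎

### C. A Battery That May Be Empty

Let $i=0$, and index slots by their age. A policy is specified by what it does while all commands fail. Let $m_y$ be the time since the last command at age $y$. Let $Y$ be an independent harvest conditioned to be positive, and define for $j\ge0$

$$\kappa_j=\lambda q^{-j-1},\qquad \vartheta_j=\mathbb E\theta_{Y+X_j},\qquad \tilde\vartheta_j=\sum_{s\ge0}\bar p^{\,s}\vartheta_{j+s}.$$

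Start at age $t$ with $m_t=m$. The battery is still empty at age $y$ with probability $q^{m+y-t}$. Its first energy becomes available at age $y-j$ with probability $q^{m+y-t}\kappa_j$, and this energy is undetected before age $y$ exactly when $j<m_y$. The expression in Lemma 1 is therefore $q^m$ times

$$\mathbb E\sum_{y\ge t}q^{y-t}\Big[\mu a_y+(1-a_y)\sum_{j<m_y}\kappa_j\big(r_yc(y)-\vartheta_j\big)\Big].\tag{7}$$

This is a discounted replacement problem in which a command resets $m_y$. Admissibility means $\mathbb E\sum_yq^{y-m_y}<\infty$, which makes (7) absolutely convergent.

We study (7) for arbitrary *regular* data $(c,\vartheta,\mu)$. This means that $c$ is as in Section II-B, $\mu\ge0$, and $\vartheta$ is positive and nonincreasing with limit below $p\bar c$. Regular data form a convex set.

Let $v(m,t,r)$ be the infimum of (7). By Wald's identity, the expected waiting cost for each possible arrival slot is bounded below uniformly. Commanding in every slot costs $\mu/\lambda$. Hence $v=O(q^{-m})$. The cost of waiting minus the cost of commanding is

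$$W_r(m,t)=\sum_{j<m}\kappa_j(rc(t)-\vartheta_j)+q\bar v(m+1,t+1)-\mu-q\bar v(1,t+1).\tag{8}$$

We also use (8) for $m=0$, where $W_r(0,t)=-\mu$.

**Lemma 3.** *Let $M(y)$, $y>t$, be nonincreasing and eventually finite. Two trajectories start with $m_t=m\ge1$ and $r_t=1$. Trajectory $\mathsf A$ waits at $t$, and trajectory $\mathsf B$ commands. Afterwards, both command exactly when $r_y=1$ and $m_y\ge M(y)$. For every $j\ge0$ and every nonnegative, nonincreasing, summable sequence $(\delta_y)_{y\ge t}$:*

*(a) $\mathbb E\sum_y\delta_ya_y$ is no larger for $\mathsf A$ than for $\mathsf B$;*

*(b) $\mathbb E\sum_y\delta_y(1-a_y)\mathbf 1_{\{m_y>j\}}$ is no smaller for $\mathsf A$ than for $\mathsf B$;*

*(c) statement (b) remains true with an additional factor $r_y$.*

*Proof.* After a command at $s\ge t$, the next one occurs at $s+\ell(s)+G$, where

$$\ell(s)=\min\{n\ge1:n\ge M(s+n)\}.$$

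Directly from this definition, $\ell(s)$ is nonincreasing and $s+\ell(s)$ is nondecreasing. So if two command sequences use the same successive values of $G$, the later one stays later and its timers are no longer.

Let $\mathsf B$ command at $t=z_0<z_1<\cdots$ and $\mathsf A$ at $y_1<y_2<\cdots$. Put $y_0=t-m$.

*First coupling.* Since $y_1>z_0$, we can pair the gap after $y_{k+1}$ with the gap after $z_k$. Each gap of $\mathsf A$ then starts no earlier than its partner, and its timer is no longer. This proves (a).

For $j<m$, we prove (b) by counting the complementary slots. None of them lies before $y_1$ in $\mathsf A$. A command at $s$ contributes $\delta_s$, together with $\delta_{s+n}$ for $1\le n\le j$ and $n<\ell(s)+G$. Each contribution of $\mathsf A$ is at most that of its partner, which gives (b).

For (c), we count the complement among slots with a request. The contribution is $\delta_s$, together with $p\delta_{s+n}$ in expectation for $1\le n\le j$ and $n<\ell(s)$. The same comparison applies.

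*Second coupling.* We have $y_1=y_0+\ell_0+G$, where $\ell_0=\min\{n>m:n\ge M(y_0+n)\}$. Since $\ell_0\ge M(t+\ell_0)$, we get $\ell_0\ge\ell(t)$. Since $n=m+\ell(t)$ is eligible in the definition of $\ell_0$, we get $y_0+\ell_0\le t+\ell(t)$.

We can thus pair the gap after $y_k$ with the gap after $z_k$. Each gap of $\mathsf A$ now starts no later than its partner, and its timer is no shorter.

Let $j\ge m$. A gap with start $s$ and timer $\ell$ contributes $\sum_{j<n<\ell+G}\delta_{s+n}$ to (b), and $p\sum_{j<n<\ell}\delta_{s+n}$ in expectation to (c). This also holds for the first gap of $\mathsf A$, because $y_0+n>t$. Each contribution of $\mathsf A$ is at least that of its partner. ∎

**Lemma 4.** *For regular data, there is a nonincreasing $M(t)\in\{1,2,\dots,\infty\}$, finite for $t\ge L$, such that for all $m,t\ge1$,*

$$W_0(m,t)<0,\qquad W_1(m,t)\ge0\iff m\ge M(t),\tag{9}$$

$$m\ge M(t)\ \Longrightarrow\ c(t)\ge\tilde\vartheta_{m-1}.\tag{10}$$

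*Moreover, $W_1$ does not decrease when we pass to other regular data by adding a nonnegative nonincreasing sequence to $c$, lowering $\vartheta$, and lowering $\mu$.*

*Proof.* *Step 1: comparison.* Join the two data sets by a segment, parametrized by $s\in[0,1]$. Its direction $(c',\vartheta',\mu')$ has $c'\ge0$ nonincreasing, $\vartheta'\le0$ and $\mu'\le0$. Suppose that, everywhere on the segment, (9) holds at all ages above $t$ with nonincreasing thresholds.

Then $W_1(m,t)=f_{\mathsf A}(s)-f_{\mathsf B}(s)$, where each term is an infimum of functions (7) that are affine in $s$. At every $s$, the infima are attained by the trajectories of Lemma 3. Both terms are therefore concave and Lipschitz, and almost everywhere their derivatives are the slopes of the attaining functions.

To compare these slopes, apply Lemma 3(a) to the $\mu'$ term and 3(b) to the $\vartheta'_j$ terms, with $\delta_y=q^y$. Apply 3(c) to the $c'$ terms, with $\delta_y=q^yc'(y)$. This gives $f'_{\mathsf A}\ge f'_{\mathsf B}$, so $W_1(m,t)$ is nondecreasing along the segment.

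*Step 2: constant penalty.* Let $t\ge L$ and omit $t$. We first restrict commands to slots with a request, and define $v$ and $W_r$ for this restricted problem. Write $P=\mu+q\bar v(1)$ and $x^-=\max\{-x,0\}$. Then

$$\bar v(m)=P+\bar pW_0(m)-pW_1(m)^-,$$

so (8) gives

$$W_0(m)=-\sum_{j<m}\kappa_j\vartheta_j-\lambda P+q\bar pW_0(m+1)-qpW_1(m+1)^-.$$

Iterating, and using $W_0=O(q^{-m})$, yields $W_1=w-\Omega$, where

$$\Omega(m)=\sum_{s\ge1}p\bar p^{\,s-1}q^sW_1(m+s)^-,$$

$$w(m+1)-w(m)=\kappa_m(\bar c-\tilde\vartheta_m).\tag{11}$$

By (11), $q^mw(m)$ has a positive limit. The bounded sequence $x_m=q^mW_1(m)^-$ therefore satisfies $x_m\le(\sup_{n>m}x_n-\gamma)^+$ for some $\gamma>0$ and all large $m$. Taking suprema shows that it eventually vanishes.

Let $M\ge1$ be minimal such that $W_1(m)\ge0$ for all $m\ge M$. Then $W_1(M-1)\le0$, strictly if $M\ge2$, and $W_1(m)=w(m)$ for $m\ge M-1$.

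Suppose $W_1(m)\ge0$ for some $1\le m<M-1$. Then $w(m)\ge0>w(M-1)$. Since $\tilde\vartheta$ is nonincreasing, (11) shows that $w$ is strictly decreasing on $\{0,\dots,m\}$. Also, $\Omega(m-1)=q\bar p\,\Omega(m)\le\Omega(m)$. Hence $W_1(m-1)>W_1(m)\ge0$. Repeating this gives $W_1(0)>0$, which contradicts $W_1(0)=-\mu$. This proves the equivalence in (9).

The increment (11) at $M-1$ is nonnegative, which gives (10).

For $1\le m<M$ we have $W_0\le W_1<0$. From $m=M-1$ onward, $W_0$ starts at a nonpositive value and has increments $-\kappa_m\tilde\vartheta_m<0$. Thus $W_0(m)<0$ for all $m\ge1$. The restricted value therefore solves the unrestricted optimality equation. It is $O(q^{-m})$, so telescoping along any admissible policy shows that it is the unrestricted value.

*Step 3: induction.* We induct, over all regular data simultaneously, on the number of steps from $t$ until $c$ becomes constant. Step 2 is the base case.

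Consider the segment from $c(\cdot)$ to $c(\cdot+1)$. By concavity, its direction is nonnegative and nonincreasing. The induction hypothesis holds along it at all ages above $t$. Step 1 therefore gives

$$W_1(m,t)\le W_1(m,t+1).$$

Hence $W_0(m,t)\le W_1(m,t)<0$ for $1\le m<M(t+1)$. If $M(t+1)=\infty$, we are done.

Otherwise, put $m_*=M(t+1)-1$, so that $W_r(m_*,t)\le0$. For $m\ge m_*$, waiting is followed by a command at the next request. It follows from (7) that

$$W_r(m+1,t)-W_r(m,t)=\kappa_m\big(rc(t)-\tilde\vartheta_m\big),\qquad m\ge m_*.$$

For $r=0$, these increments are negative. For $r=1$, consider the first $m>m_*$ with $W_1(m,t)\ge0$, if there is one. The increment at $m-1$ is nonnegative, and so are all later increments. This proves (9) and (10) with $M(t)\ge M(t+1)$.

The hypothesis of Step 1 now holds for all regular data, which proves the last assertion. ∎

### D. Optimal Policy

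**Theorem 1.** *In the model of Section II, let $0\le\mu<R$. The function $F$ has a unique root $g$ in $(0,p\bar c)$, and $g=g(\mu)$ from every initial belief-state. At this root, $V$ is a bounded solution of (1), unique up to a constant. The resulting optimal policy has the following form.*

1. *It never commands without a request.*
2. *For $i\ge1$, it commands on request exactly when $p\,c(\Delta)\ge\mathbb E\theta_{i+\hat X_m}$.*
3. *For $i=0$, it commands on request exactly when $m\ge M(\Delta)$, where $M$ is nonincreasing.*

*In particular, the command set is closed under increasing $m$ or $\Delta$, and under increasing $i\ge1$. For Bernoulli harvests, it is also closed under increasing $i$ from zero.*

*Proof.* On $(-\infty,p\bar c)$, the function $F$ is finite and is an infimum of concave functions, so it is continuous. It is strictly decreasing, because a cycle lasts at least one slot and each $h_i$ is nonincreasing in $g$.

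At $g=g_0$, the terminal costs vanish. If we drop the prices of failed commands, the cycle becomes a stopping rule for a sensor that is never empty. The argument of Lemma 2 with $\theta\equiv g_0$ shows that timers are optimal for such a sensor. Hence

$$F(g_0)\ge\min_m\{C(m)+\mu-g_0T(m)\}=0.$$

If $g_0=0$, the inequality is strict, because the first slot can have a request and an empty battery.

Next, use timer $m$ and then command at every request. By (3), the expected sum of the slot costs minus $p\bar c$ tends to $\mu-R<0$ as $m\to\infty$. Since $h_i\le0$ for $g\ge g_0$, we get $F(g)<0$ for $g$ close to $p\bar c$. So there is a unique root, and it satisfies $g\ge g_0$ and $g>0$.

At this root, $\bar V(0,1,1)=0=h_0$, and Lemma 2 gives $\bar V(i,1,1)=h_i$ for $i\ge1$. Thus $V$ solves (1). By (5), the data in (7) are regular, so Lemmas 2 and 4 give statements 1–3.

For Bernoulli harvests, $Y=1$. By (10), a command at $(0,m,\Delta,1)$ then implies

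$$pc(\Delta)\ge\mathbb E\theta_{1+\hat X_{m-1}}\ge\mathbb E\theta_{1+\hat X_m}.$$

This is the condition for a command at $i=1$.

It remains to prove uniqueness. Waiting at the cap costs $p\bar c-g>0$ per slot on average. So the minimizing policy of any bounded solution has uniformly bounded expected gaps between commands. Each gap is then harvest-free with probability bounded away from zero, and the state $(0,1,L,\cdot)$ is reached in finite expected time. Optional stopping at that time, under the minimizing policy of each of two solutions, shows that their difference is constant. ∎

Theorem 1 gives a direct algorithm. For a trial $g>g_0$, compute (2). By Lemma 4, the values $H(t)=\bar V(0,1,t+1)$ satisfy

$$
\begin{aligned}
H(t)=\min_{\ell\ge1}\mathbb E\Big[&p\sum_{n=1}^{\ell-1}c(t+n)+\mu-g\tau+h_{X_\tau-1}\mathbf 1_{\{X_\tau\ge1\}}\\
&+q^\tau\big(c(t+\tau)+H(t+\tau)\big)\Big],
\end{aligned}
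$$

where $\tau=\ell+G$. For $t\ge L-1$, the value $H(t)$ is one constant, obtained by minimizing a ratio over $\ell$. A backward pass then gives $F(g)=H(0)$. Each bisection step for $g$ thus needs $B+L-1$ searches over a single integer.

## IV. Whittle Indexability

Let $\mathcal W(\mu)$ be the set of belief-states in which the policy of Theorem 1 waits. For $\mu\ge R$, let it contain all states. The sensor is *indexable* (over nonnegative prices) if $\mathcal W(\mu)$ is nondecreasing in $\mu$. Each state then has a critical price, by which the edge node can rank the sensors.

**Theorem 2.** *The set $\mathcal W(\mu)$ is nondecreasing:*

1. *on $[0,\infty)$, if $B=1$;*
2. *on $[0,\mu_0]$, for every $B$, if the optimal command rate at $\mu_0<R$ is at least $\bar e$;*
3. *on $[\mu_1,\infty)$, for every $B$, if $L=1$ or $g(\mu_1)>p\,c(L-1)$.*

*In particular, for the on-demand AoI, the sensor is indexable for every battery size if $\Delta^{\max}=2$, or if*

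$$\bar e\,(\Delta^{\max}-1)\Big(1+\frac p2(\Delta^{\max}-2)\Big)<p.\tag{12}$$

The case $L=1$ maximizes the rate of requests served with a fresh update. For $p=1$, it is throughput maximization with an unobserved battery of arbitrary size.

*Proof.* As an infimum of nondecreasing affine functions, $g(\mu)$ is concave and nondecreasing. By (6) and the comparison in Lemma 4, $\mathcal W$ is nondecreasing on any price interval on which every $\theta_b$ is nondecreasing.

1) If $B=1$, then $\theta_b=g(\mu)$ for all $b$.

2) Put $\eta_i=g+\bar eD_i$. Using $\mathbb E\hat X_m=\bar eT(m)$, recursion (2) becomes

$$\eta_i=\max_m\frac{g-\bar e\mu-\bar eC(m)+\sum_{n\ge1}\Pr(\hat X_m>n)\eta_{i+n}}{\Pr(\hat X_m=0)},$$

with $\eta_i=g$ for $i\ge B$. The optimal command rate is a supergradient of $g$, so $g(\mu)-\bar e\mu$ is nondecreasing on $[0,\mu_0]$. By induction, so is each $\eta_i$. By (4), each $\theta_b$ is a fixed convex combination of the $\eta_i$.

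3) Since $\theta_b\ge g$, conditions (6) and (10) exclude commands at ages below $L$. It therefore suffices to treat $\Delta\ge L$, and (2) may be restricted to $m\ge L$.

Let $\rho=p\bar c-g(\mu)$. It is convex and nonincreasing in $\mu$, positive below $R$, and zero at $R$. Hence $(R-\mu)/\rho$ and $\mu/\rho$ are nondecreasing. Dividing (2) by $\rho$ and using (3), induction shows that each $D_i/\rho$ is nondecreasing. So is each $(\theta_b-g)/\rho$.

For $i\ge1$, rule (6) reads $1\ge\mathbb E(\theta_{i+\hat X_m}-g)/\rho$. This proves the claim for these states.

For $i=0$, add a constant $k$ to $c$ and $pk$ to $\vartheta$. Since $\sum_{j<m}\kappa_j=q^{-m}-1$, the cost (7) of a policy that commands only on request changes by $k$ times

$$\mathbb E\sum_yq^{y-t}(q^{-m_y}-1)(r_y-p)-\bar p\,\mathbb E\sum_yq^{y-t}(q^{-m_y}-1)a_y.$$

When $r_t=1$, the first expectation is $\bar p(q^{-m}-1)$, and the second sum telescopes to $q^{-m}$. The change is therefore $-k\bar p$ for every such policy, and $W_1$ is unaffected.

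Scaling the data also preserves the sign of $W_1$. At ages $t\ge L$, we may thus use the regular data

$$\Big(\frac2p,\ \ 1+\frac{\vartheta-g}{\rho},\ \ \frac\mu\rho\Big).$$

The last two entries are nondecreasing in $\mu$, so Lemma 4 applies.

Finally, the update rate is at most $\bar e$, so $g(0)\ge p\bar c-\bar eR$. For the on-demand AoI, (12) is the inequality $\bar eR<p$. Hence part 3 applies with $\mu_1=0$. ∎

## V. A Numerical Counterexample

The assumptions of Theorem 1 do not imply indexability beyond $B=1$. A higher price can reduce the value of stored energy enough to make an immediate retry attractive.

**Proposition 1.** *Let $B=2$ and $p=1$, let the harvests be Bernoulli with $\lambda=0.9$, and let*

$$c(\Delta)=\min\{1+\varepsilon(\Delta-1),\,1.113\}.$$

*For all sufficiently small $\varepsilon>0$, the state $z=(0,1,L,1)$ belongs to $\mathcal W(0.99)$ but not to $\mathcal W(1)$.*

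*Proof.* Both prices are below $R\ge1.113$. We first show that the policy commands at $z$ exactly when

$$\bar c\ge\theta_1+\mu/9.\tag{13}$$

We use Step 2 of Lemma 4, with $\kappa_0=9$ and $\tilde\vartheta_0=\theta_1$. If $M=1$, then $0\le W_1(1)=-\mu+9(\bar c-\theta_1)$, which is (13). Conversely, (13), (11) and $w(0)\ge-\mu$ give $w(m)\ge0$ for all $m\ge1$. This forces $M=1$.

*Price $0.99$.* At the trial value $g=0.9915$, the numerator in (2) is at most $0.01-0.0085m$, with equality at $m=1$. Hence $D_1=0.015$. An attempt made $m$ slots after the battery was left empty contributes at least

$$0.0085m-0.01+10^{-m}-0.015\ \ge\ 0.0005$$

to the expected cycle cost. So $F(0.9915)>0$, and $g(0.99)>0.9915$. Taking $m=1$ in (2) at the true root gives

$$\theta_1=g+0.9D_1\ge10g-8.91>1.005.$$

The right side of (13) exceeds $1.115$, so the policy waits.

*Price $1$.* Every slot costs at least one, so $g\ge1$. Consider commanding every fourth slot. The mean age is finite, each command fails with probability at most $10^{-4}$, and $\Pr(X_4\ge2)=0.9963$. Hence

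$$g\le1+10^{-4}/4+O(\varepsilon).$$

The cycle cost of this policy is at least $F(g)=0$, which gives

$$0\le4+10^{-4}-4g-0.9963D_1+O(\varepsilon).$$

Therefore $D_1\le0.000101+O(\varepsilon)$. The right side of (13) is at most $1.1113+O(\varepsilon)$, so for small $\varepsilon$ the policy strictly prefers to command. ∎

Both optimal policies reach $z$ with positive probability, through consecutive failed commands.

## VI. Conclusion

We reduced the per-sensor status updating problem under partial battery knowledge to one scalar equation, and proved its threshold structure for all concave capped age penalties. Unit-battery sensors are indexable for all these penalties, whereas sensors with two battery units need not be. For the plain on-demand AoI, indexability holds for every battery size when $\Delta^{\max}=2$ or (12) holds. For the remaining parameters, it is open at the prices not covered by Theorem 2.
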